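\documentclass[a4paper]{IEEEtran}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{quoted}{Theorem}
\renewcommand\thequoted{\Alph{quoted}}

\def\eps{\varepsilon}
\def\ITEM#1{\par\smallskip\noindent\hangindent=1.9\parindent\hangafter1\hbox to
1.9\parindent{\hss\upshape#1\space}\ignorespaces}
\newcommand\F{{\mathcal F}}
\newcommand\cl{\mathop{\mbox{\sf cl}}}

\title{Every polymatroid extends to one with only principal modular cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Csirmaz proved that, on at most five elements, a polymatroid with a
non-modular pair of flats has a non-principal modular cut. We show that on
larger ground sets the exceptions are universal: every polymatroid of
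positive rank is a restriction of a finite polymatroid of the same rank which
has a non-modular pair of flats, but only principal modular cuts. For an
integer polymatroid of rank at least four the extension can be chosen integer
and extremal. The integer result uses the recent theorem that finite partial
planes embed in finite projective planes. Without that theorem we obtain it
at the cost of raising the rank by one.
\end{abstract}

\section{Introduction}

Call a polymatroid \emph{principal} if each of its modular cuts has a
smallest member. If any two flats form a modular pair, then the polymatroid
is clearly principal. The converse is the statement

\ITEM{$(*)$} \emph{In a principal polymatroid any two flats form a modular
pair.}

\smallskip\noindent
It comes from the study of amalgams. Poljak and Turz\'\i k
\cite{poljak-turzik} conjectured that a \emph{sticky} matroid, one over which
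any two extensions can be amalgamated, must be modular. Sticky matroids are
principal by a theorem of Hochst\"attler and Wilhelmi \cite{hoch-wilhelmi},
whose term for principal is ``only trivially extendable.'' Csirmaz
\cite{convolution} carried this over to polymatroids, and asked whether $(*)$
has any exception. In \cite{five} he showed that there is none on five or
fewer elements.

For finite matroids $(*)$ is equivalent \cite{hoch-wilhelmi} to Kantor's
conjecture \cite{kantor} that a finite matroid in which any two hyperplanes
form a modular pair embeds in a modular matroid. A proof of the conjecture
was announced by Shin \cite{shin}. Infinite matroids behave in the opposite
way: every finite matroid extends to a possibly infinite principal matroid of
the same rank \cite[Theorem 6]{hoch-wilhelmi}. That extension is the limit of
a process which adds a new element for each non-principal cut. New elements
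create new cuts, and the process need not stop.

We prove that for polymatroids a finite extension always exists.

\begin{theorem}\label{thm:real}
Every polymatroid of positive rank is a restriction of a finite principal
polymatroid of the same rank which has a non-modular pair of flats.
\end{theorem}

Thus the counterexamples to $(*)$ have no forbidden restriction, and they
satisfy no rank inequality beyond those valid in all polymatroids. The proof
is elementary, but it introduces fractional ranks even when it starts from a
matroid. Our main result is that fractions can be avoided.

\begin{theorem}\label{thm:integer}
Let $r\ge1$, and let $\rho$ be $r$ or $r+1$. Every integer polymatroid of
rank $r$ is a restriction of a finite integer polymatroid of rank $\rho$
which is principal and extremal. If $\rho\ge4$, this extension can be chosen
to have a non-modular pair of flats.
\end{theorem}

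The proof uses a clique decomposition theorem of Barber, K\"uhn, Lo, Osthus
and Taylor \cite{bklot}. The case $\rho=r$ also uses the theorem, proved in
the recent preprint \cite{planes}, that every finite partial plane embeds in
a finite projective plane. This dependence is unavoidable, as the case
$\rho=r=3$ implies that theorem. The case $\rho=r+1$ and Theorem
\ref{thm:real} do not rely on \cite{planes}. The bound $\rho\ge4$ is sharp,
since $(*)$ holds for integer polymatroids of rank at most three.

By Theorem \ref{thm:integer} every matroid, the V\'amos matroid for one, lies
in a finite integer polymatroid in which any two hyperplanes form a modular
pair. So the hypothesis of Kantor's conjecture excludes no restriction once
elements of higher rank are allowed. Our extensions are not matroids, we make
no claim that they are sticky, and we have not tried to keep them small.

\smallskip

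From now on every set is finite. We write $AB$ for $A\cup B$ and $zA$ for
$\{z\}\cup A$ when these are subsets of a ground set.

Section \ref{sec:definition} fixes the terminology and quotes the results we
need. Section \ref{sec:models} introduces \emph{models}, which are linear
spaces whose non-trivial subspaces correspond to flats of a given
polymatroid, and shows that a model yields a principal extension. The lemmas
used to build models are in Section \ref{sec:main-lemmas}, and the theorems
are proved in Section \ref{sec:final}.


\section{Definitions}\label{sec:definition}

A \emph{polymatroid} $(f,M)$ is given by a monotone submodular real function
$f$ on the subsets of $M$ with $f(\emptyset)=0$. Its \emph{rank} is $f(M)$,
and it is \emph{integer} if $f$ takes integer values. The polymatroids on $M$
form a pointed rational polyhedral cone, so each of them is a conic
combination of integer ones. A polymatroid is \emph{extremal} if whenever
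$f=f_1+f_2$ is a sum of polymatroids, $f_1$ is a multiple of $f$. For
matroids we refer to \cite{oxley}.

\subsection{Flats and modular cuts}

The \emph{closure} $\cl(A)$ consists of the elements $i$ with $f(iA)=f(A)$.
Closed sets are \emph{flats}, and flats other than $M$ are \emph{proper}.
Flats form a lattice with meet $F\cap G$ and join $F\vee G=\cl(FG)$. The
\emph{covers} of $F$ are the minimal flats properly containing it. We call
the polymatroid \emph{graded} if $f(G)=f(F)+1$ whenever $G$ covers $F$.
Matroids are graded. In a graded polymatroid the join of two different covers
of $F$ covers both of them, by submodularity.

The pair $(F,G)$ is \emph{modular} if $f(F)+f(G)=f(F\cap G)+f(FG)$. A
\emph{modular cut} is a non-empty, upward closed family of flats which
contains the intersection of any modular pair of its members. It is
\emph{principal} if it has a smallest member. Multiplying $f$ by a positive
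constant changes neither the flats nor the modular cuts.

\begin{proposition}\label{prop:sum}
The direct sum of principal polymatroids is principal.
\end{proposition}
\begin{proof}
Let the summands have the disjoint ground sets $M_1$ and $M_2$. The flats of
the sum are the unions $F_1F_2$ of flats of the summands, and a pair is
modular if and only if it is modular in both components. Let $\F$ be a
modular cut. Then $\{F_1: F_1M_2\in\F\}$ is a modular cut of the first
summand. Let $G_1$ be its smallest member, and define $G_2$ likewise. Every
member of $\F$ contains $G_1G_2$, and this flat is in $\F$, being the
intersection of the modular pair $(G_1M_2,M_1G_2)$.
\end{proof}

\subsection{Embeddings}

We say that $(f,M)$ \emph{embeds} in $(g,N)$ if there are sets
$E_i\subseteq N$ for $i\in M$ such that $f(A)=g(E_A)$ for all $A\subseteq M$,
where $E_A=\bigcup_{i\in A}E_i$. This relation is transitive. By Helgason's
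theorem \cite{helgason}, every integer polymatroid embeds in a matroid of the
same rank.

\begin{proposition}\label{prop:embed}
If $(f,M)$ embeds in $(g,N)$, then it is a restriction of a polymatroid $g'$
whose lattice of flats is isomorphic to that of $g$, ranks included. If $g$
is extremal, then so is $g'$.
\end{proposition}
\begin{proof}
Take $M$ and $N$ disjoint, and put $g'(AB)=g(E_AB)$ for $A\subseteq M$ and
$B\subseteq N$. The isomorphism is $F\mapsto F\cap N$. The equalities
$g'(i)=g'(iE_i)=g'(E_i)$ pass to any summand $g_1$ of $g'$ by monotonicity.
Hence $g_1(AB)=g_1(E_AB)$, which gives the second statement.
\end{proof}

Consequently it suffices to prove both theorems with embeddings in place of
restrictions.

\subsection{Linear spaces}

A \emph{partial linear space} is a set of points with distinguished subsets,
called lines, such that each line has at least two points, and two points are
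on at most one line. Points on a common line are \emph{joined}. In a
\emph{linear space} any two points are joined. A \emph{completion} of a
partial linear space is a linear space obtained by adding new points and new
lines, leaving the old lines unchanged.

A \emph{subspace} of a linear space is a set of points which contains the
line through any two of its points. The empty set, the points and the lines
are the \emph{trivial} subspaces. The smallest subspace containing $U$ and
$V$ is denoted by $U\vee V$. The only non-trivial subspace of a projective
plane is the plane itself.

We use the theorem of \cite{planes} in the following form.

\begin{quoted}[\cite{planes}]\label{thm:planes}
The points of any finite linear space can be mapped injectively into a finite
projective plane so that three points are collinear if and only if their
images are.
\end{quoted}

The next statement is a weak form of \cite[Theorem 1.2]{bklot}, which builds
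on a fractional result of Montgomery \cite{montgomery}.

\begin{quoted}[\cite{bklot}]\label{thm:cliques}
For every $k\ge3$ there is a $\gamma>0$ with the following property. Take a
$k$-partite graph whose classes have the same size $\tau\ge1/\gamma$. Suppose
each vertex has equally many neighbors in all classes other than its own, and
this number is at least $(1-\gamma)\tau$. Then the edges can be partitioned
into complete graphs on $k$ vertices.
\end{quoted}

We also need this consequence of Hall's theorem. A bipartite graph with $m$
vertices on each side has a perfect matching if every vertex is non-adjacent
to at most $m/2$ vertices on the other side.


\section{Models}\label{sec:models}

Crapo \cite{crapo} described the modular cuts of a matroid by viewing the
hyperplanes as points and the flats of corank two as lines. We use this
picture in reverse, and obtain the polymatroid from a linear space.

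Let $(f,M)$ be an integer polymatroid, and $\rho\ge f(M)$ be a positive
integer. The \emph{depth} of the flat $F$ is $d(F)=\rho-f(F)$. Suppose the
points of the linear space $X$ are labeled by flats, and let $S_F$ be the set
of points whose label contains $F$. Then $S_F\cap S_G=S_{F\vee G}$ and
$S_{\cl(\emptyset)}=X$. We call $X$ a \emph{model of height $\rho$} if the
following conditions hold.

\ITEM{(i)} Each $S_F$ is a subspace. It is empty, a point, or a line when
$d(F)$ is $0$, $1$, or $2$, respectively, and is non-trivial otherwise. Every
flat of positive depth occurs as a label.
\ITEM{(ii)} Every non-trivial subspace is of the form $S_F$.
\ITEM{(iii)} If $d(F)=3$, then any two lines of $S_F$ meet. If $F\subset G$
and $d(G)=d(F)-1$, then every line of $S_F$ meets $S_G$.
\ITEM{(iv)} If $d(F)\ge3$, then there is a flat $G\supset F$ such that either
$d(G)=d(F)-1$, or $d(G)=d(F)-2$ and some line of $S_F$ misses $S_G$.

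\smallskip

By (i), $S_F\subseteq S_G$ holds exactly when $G\subseteq F$. Put
$\dim S_F=d(F)$, and give the empty set, the points and the lines dimension
$0$, $1$ and $2$. This defines a strictly increasing integer function on all
subspaces, with $\dim X=\rho$.

\begin{claim}\label{claim:dim}
Any two subspaces of a model satisfy
\begin{equation}\label{eq:super}
   \dim U+\dim V\le\dim(U\cap V)+\dim(U\vee V).
\end{equation}
Call the pair \emph{tight} if equality holds. Every subspace of dimension at
least two is the join of a tight pair of smaller subspaces.
\end{claim}
\begin{proof}
We may assume that $U$ and $V$ are incomparable. If one of them has dimension
$\dim(U\cap V)+1$, then (\ref{eq:super}) follows from strict monotonicity. If
both are non-trivial, say $U=S_F$ and $V=S_G$, then $U\cap V=S_{F\vee G}$,
and $U\vee V=S_H$ for some $H\subseteq F\cap G$. In this case
(\ref{eq:super}) follows from the submodularity of $f$. In the remaining case
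one of them, say $V$, is a line disjoint from $U$, and $\dim U\ge2$. Then
(iii) rules out $\dim(U\vee V)=\dim U+1$, which proves (\ref{eq:super}).

A line is the join of two of its points, and they form a tight pair. For a
non-trivial $S_F$ choose $G$ as in (iv). There is a point or a line
$V\subset S_F$, disjoint from $S_G$, with $\dim S_G+\dim V=\dim S_F$. By
(\ref{eq:super}) we have $S_G\vee V=S_F$, and the pair is tight.
\end{proof}

\begin{claim}\label{claim:model}
If $(f,M)$ has a model of height $\rho$, then it embeds in a principal
integer polymatroid $g$ of rank $\rho$. If $\rho\ge4$, then $g$ has a
non-modular pair of flats. If every line of the model has at least three
points, then $g$ is extremal.
\end{claim}
\begin{proof}
Let $N$ be the set of proper subspaces of the model $X$. For $A\subseteq N$
put
$$
   g(A)=\rho-\dim\textstyle\bigcap A,
$$
the empty intersection being $X$. By (\ref{eq:super}) this is an integer
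polymatroid of rank $\rho$. Its flats are the sets
$\Phi(U)=\{V\in N:V\supseteq U\}$, where $U$ is a subspace. The map $\Phi$ is
an order-reversing bijection, $g(\Phi(U))=\rho-\dim U$, and tight pairs
correspond to modular pairs. The sets $E_i=\Phi(S_{\cl(i)})$ embed $f$ in
$g$.

The preimage of a modular cut is a non-empty, downward closed family
$\mathcal I$ of subspaces which is closed for joins of tight pairs. Let $U$
be its union. Any two points form a tight pair, so $U$ is a subspace. By
Claim \ref{claim:dim} and induction on the dimension, every subspace of $U$
is in $\mathcal I$. In particular $U\in\mathcal I$, and the cut is principal.

Suppose $\rho\ge4$. Take a point labeled $\cl(\emptyset)$ and a line avoiding
it. Their join is $X$ by (ii), so this pair is not tight.

Finally let $g=g_1+g_2$ be a sum of polymatroids. A set and its $g$-closure
have the same $g_1$-rank, and modular pairs of $g$ are modular for $g_1$.
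Thus $h(U)=g_1(N)-g_1(\Phi(U))$ satisfies $h(\emptyset)=0$, and
$h(U)+h(V)=h(U\cap V)+h(U\vee V)$ for tight pairs. If $z$ is a third point on
the line through $x$ and $y$, then $h(x)+h(z)=h(y)+h(z)$. So if all lines
have at least three points, $h$ takes a constant value $\lambda$ on points.
Then $h=\lambda\dim$ by Claim \ref{claim:dim}, and $g_1=\lambda g$.
\end{proof}

Models will be built by visiting the flats in order of increasing depth. On
arriving at $F$ we have the point set
$Y_F=\bigcup\{S_G:G\supsetneq F\}$, together with the lines created at the
flats $G\supsetneq F$. We choose a completion of $Y_F$, and label its new
points by $F$. This completion is $S_F$.

\begin{claim}\label{claim:build}
In this process each $Y_F$ is a partial linear space, and $S_G$ is a subspace
of $S_F$ for $G\supseteq F$. Condition {\upshape(ii)} holds provided that,
for each $F$, every proper non-trivial subspace of $S_F$ lies in some $S_G$
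with $G\supsetneq F$.
\end{claim}
\begin{proof}
Let $H$ be the intersection of the labels of two points $x,y\in Y_F$. If a
line through $x$ and $y$ was created at $G\supsetneq F$, then $G\subseteq H$.
This line and the line joining $x$ and $y$ in $S_H$ both belong to the linear
space $S_G$, so they coincide. Thus $x$ and $y$ are on at most one line of
$Y_F$. Two points of $S_G$ are joined by a line inside $S_G$, and completions
keep that line, so $S_G$ is a subspace. For the last statement, given a
non-trivial subspace $U$, take a maximal $F$ with $U\subseteq S_F$.
\end{proof}


\section{Main lemmas}\label{sec:main-lemmas}

We need completions which create no unwanted subspaces. When no two flats
differ in rank by one, the following simple construction suffices.

\begin{lemma}\label{lemma:easy}
Every non-empty partial linear space $Y$ has a completion $X$ in which every
new line has a new point, some line is disjoint from $Y$, and every proper
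non-trivial subspace lies in $Y$.
\end{lemma}
\begin{proof}
Add two disjoint lines $A$ and $B$ of $m$ new points each, where $m$ is
large. For each unjoined pair $y,y'\in Y$ add a line $\{y,y',a,b\}$, using
points $a\in A$ and $b\in B$ not used for another pair.

Next take the points $y\in Y$ in turn. The sets $A$ and $B$ contain equally
many points not yet joined to $y$, at least $m-|Y|$ each. Every point of $A$
is joined to at most $|Y|+1$ points of $B$, and conversely. By Hall's theorem
the points not joined to $y$ can be matched into unjoined pairs $a\in A$,
$b\in B$. Add the lines $\{y,a,b\}$. At the end, turn the remaining unjoined
pairs $\{a,b\}$ into lines. We get a completion in which every new line other
than $A$ and $B$ meets both $A$ and $B$.

Let $U$ be a non-trivial subspace with a new point, say $a\in A$. At least
two lines of $U$ pass through $a$, so $U$ contains either $A$ or two points
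of $B$. By symmetry we may assume $A\subset U$. Joining a point of $U{-}A$ to
a point of $A$, we find some $b\in U\cap B$. The line through $b$ and any
$y\in Y$ meets $A$, thus $Y\subset U$. The line through a point of $Y$ and
any point of $B$ meets $A$, thus $B\subset U$. Hence $U=X$.
\end{proof}

For graded polymatroids, condition (iii) forces each new line to meet several
prescribed, overlapping subspaces. The next lemma handles this. Its first two
steps adapt the way partial orthogonal Latin squares are completed in
\cite[Section 3.2]{bklot}. The third uses the familiar device of permuting
the points of a subdesign.

\begin{lemma}\label{lemma:hard}
For every $k\ge8$ there is an $\eps=\eps(k)>0$ with the following property.
Let the partial linear space $Y$ be the union of sets $S_1,\dots,S_k$, each
of size $s\ge1/\eps$, such that
\ITEM{(a)} two points are joined if and only if some $S_i$ contains both, and
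then every such $S_i$ contains their line;
\ITEM{(b)} every line has at least $1/\eps$ points and meets every $S_i$;
\ITEM{(c)} $|S_i\cap S_j|\le\eps s$ for $i\ne j$, and each linear space $S_i$
has at most $s^3$ subspaces;
\ITEM{(d)} every point is in at most $k/4$ of the sets $S_i$, except possibly
for a single point $o$ which is in all of them.

\smallskip\noindent
Then $Y$ has a completion $X$ with $k(s+1)$ points in which every new line
has at least $k/2$ points and meets every $S_i$, and every proper non-trivial
subspace lies in some $S_i$.
\end{lemma}
\begin{proof}
Throughout, $\eps$ is small enough in terms of $k$. Let $P_i$ be the set of
points of $S_i$ which are in no other $S_j$. Put
$\tau=\min_i|P_i|\ge(1-k\eps)s$, and choose $V_i\subseteq P_i$ of size
$\tau$. Add $k(s+1)-|Y|\ge k$ new points to get the point set $X$. Let
$W=X-\bigcup_iV_i$. Its size is
$$
   w=k(s+1-\tau)\le 2k^2\eps s.
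$$
All lines we add will meet every $S_i$. By (a), a line not inside $S_i$ meets
it only once. Therefore, at every stage,
\ITEM{$(\dagger)$} a point $x\notin S_i$ is joined to exactly as many points
of $S_i$ as there are lines through $x$.

\smallskip
\emph{Step 1: joining the points of $W$ to all points.} If $o$ exists, let
$o$ and the new points form a line $\ell_o$. Then $o$ is joined to every
other point. Take the remaining points $x\in W$ in turn. During the turn of
$x$ we add only lines through $x$, until $x$ is joined to every other point.

Consider a point $u\ne o$ of $X$ which has not had a turn, and pick $i$ with
$u\notin S_i$. The old lines through $u$ lie in sets other than $S_i$, so
they meet $S_i$ in distinct points of $W$. There is at most one new line
through $u$ for each point of $W$ handled so far, including $o$. Thus $u$ is
on at most $2w$ lines. By $(\dagger)$ it is joined to at most $2w$ points of
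each $S_j$ not containing it.

Now let it be the turn of $x$. Let $Z$ be the set of the other points not yet
joined to $x$, and let $I=\{i:x\notin S_i\}$. The bound above applies to $x$
and to all points of $Z$. The set $Z$ misses $S_i$ for $i\notin I$. By
$(\dagger)$ it meets each $S_i$ with $i\in I$ in the same number
$\nu\ge s-2w\ge w$ of points. We partition $Z$ into $\nu$ blocks so that each
block meets every $S_i$ with $i\in I$, and no block has two joined points.

Start by putting the points of $Z\cap W$ into different blocks, and leave the
other blocks empty. Then process the indices $i\in I$ one by one. The number
of blocks missing $S_i$ is
$$
   \nu-|Z\cap W\cap S_i|=|Z\cap V_i|\ge s-3w.
$$
Such a block has at most $k$ points, so at most $2kw$ points of $V_i$ are
joined to a point of it. A point of $V_i$ is joined to at most
$2(k-1)w+w\le2kw$ points outside $S_i$, so it conflicts with at most $2kw$ of
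these blocks. As $4kw\le s-3w$, Hall's theorem distributes $Z\cap V_i$ among
these blocks, one point to each, without conflict.

Each final block together with $x$ becomes a line. This line meets every
$S_i$. It has at most two points in $W$, and neither is $o$. By (d) it meets
at least $k/2$ of the sets $V_i$.

\smallskip
\emph{Step 2: joining the remaining pairs.} The pairs which are still
unjoined form a $k$-partite graph with classes $V_1,\dots,V_k$. Let
$v\in V_j$ and $i\ne j$. All points of $S_i$ not joined to $v$ are in $V_i$.
By $(\dagger)$ their number does not depend on $i$, and it is at least
$s-2w\ge\tau-2w$. So Theorem \ref{thm:cliques} applies. Taking its complete
graphs as lines, we get a completion of $Y$.

\smallskip
\emph{Step 3: destroying unwanted subspaces.} Choose independent, uniformly
random permutations $\pi_i$ of the sets $P_i$, and let them fix all other
points. Replace each new line by its image under $\pi_1\cdots\pi_k$, and keep
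the old lines. Every $S_i$ is mapped onto itself, so by (a) the result is
again a completion. Each new line still meets every $S_i$, and each new line
other than $\ell_o$ meets at least $k/2$ of the sets $P_i$.

For $i\ne j$ and $z\notin S_i\cup S_j$, the lines through $z$ define a
bijection from $S_i$ to $S_j$, the \emph{projection} from $z$. Let $U_i$ be a
subspace of $S_i$, and $U_j$ be a proper subspace of $S_j$ with
$|U_j\cap P_j|\ge8$. Call $(i,j,z,U_i,U_j)$ \emph{bad} if the projection from
$z$ maps $U_i$ onto $U_j$.

We estimate the probability of this event. The lines from a point of
$S_j{-}U_j$ to the points of $U_j$ are distinct, and each has a further point
outside $U_j$. Hence $|U_j|\le s/2\le|P_j|-8$. Fix all permutations except
$\pi_j$. No old line through $z$ meets $P_j$, and $\pi_j$ fixes $z$ and all
points of $S_i$. Thus the projection is a fixed bijection followed by
$\pi_j$, and the probability is at most
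$$
   \binom{|P_j|}{|U_j\cap P_j|}^{-1}\le\binom{\tau}{8}^{-1}.
$$
By (c) there are at most $k^3(s+1)s^6$ tuples. Since $\tau\ge s/2$ and
$s\ge1/\eps$, we can choose the permutations so that no tuple is bad.

Let $U$ be a non-trivial subspace which lies in no $S_i$. We must show that
$U=X$. First we find in $U$ a new line $\ell\ne\ell_o$. If $U$ has a new
point, then at least two lines of $U$ pass through it, and both are new.
Otherwise $U\subseteq Y$. Cover $U$ by a minimal subfamily of the sets $S_i$.
Choose $x\in U$ lying in only one member of this subfamily, and $y\in U$
outside that member. The line $\ell$ through $x$ and $y$ meets each member at
most once, so it has at most $k$ points. It is new by (b), and it differs
from $\ell_o$ as it lies in $Y$.

The line $\ell$ meets three different sets $P_i$, $P_j$, $P_l$. Let $z$ be
its point in $P_l$. The projection from $z$ maps $U\cap S_i$ onto
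$U\cap S_j$. As $U\ne\ell$, a second line of $U$ passes through $z$, so
$U\cap S_j$ has at least two points. Therefore $U\cap S_j$ contains an old
line through the point $\ell\cap P_j$. This old line meets each of the other
$k-1$ sets only once, so it has at least $1/\eps-k\ge8$ points in $P_j$.
Since no tuple is bad, $U\cap S_j=S_j$. Every line through $z$ meets $S_j$,
hence $U=X$.
\end{proof}

Lemma \ref{lemma:hard} needs sets of equal size with small overlaps. To
arrange this we first make the number of covers of a flat depend only on its
depth, and grow fast as the depth decreases.

\begin{lemma}\label{lemma:regular}
Let $\rho$ be $r$ or $r+1$. For every matroid of rank $r$ there are a graded
extension of rank $r$ and integers $k_c\ge8$, $4\le c\le\rho$, such that
\ITEM{(a)} each flat of depth $c\ge4$ has exactly $k_c$ covers, and no proper
flat contains more than $k_c/4$ of them;
\ITEM{(b)} $k_c\ge2/\eps(k_{c'})$ whenever $4\le c<c'\le\rho$.
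\end{lemma}
\begin{proof}
Let $(f,M)$ be graded of rank $r$, and $F$ be a flat with $f(F)\le r-2$.
\emph{Add $z$ over $F$} by setting
$$
   f(zA)=\min\{f(FA)+1,\,r\}\quad\mbox{for } A\subseteq M.
$$
The right hand side is monotone and submodular in $A$, and its excess over
$f(A)$ is non-negative and decreasing. So this is a polymatroid of rank $r$.
Its proper flats are the old proper flats, and the sets $zG$ where
$G\supseteq F$ is an old flat of rank at most $r-2$. Such a flat $zG$ has
rank $f(G)+1$.

The extension is graded. Indeed, let $P\subsetneq Q$ be flats of it. If
$Q=zP$, then $f(Q)=f(P)+1$. Otherwise take an old cover $G$ of $P{-}z$ inside
$Q{-}z$. Then $\cl(PG)\subseteq Q$ has rank $f(P)+1$. The list of flats also
shows that no new flat has rank at most $f(F)$. Among the flats of such rank,
$F$ gains the single cover $zF$, and the others keep exactly their old
covers.

Now proceed in stages $c=\rho,\rho-1,\dots,4$. If there are $t$ flats at the
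start of stage $c$, choose $k_c\ge4(t+r)$ large enough for (b). Flats of
depth $c$ have rank at most $r-3$. Add elements over each such $F$ until it
has $k_c$ covers. Later additions create no flat of depth $c$, and do not
change the covers of $F$. Any $j\ge1$ of the elements added over $F$ have
joint rank $\min\{f(F)+j,r\}$, so a proper flat contains fewer than $r$ of
them. Hence it contains at most $t+r\le k_c/4$ covers of $F$.
\end{proof}


\section{Principal extensions}\label{sec:final}

\subsection{Real polymatroids}

\begin{proof}[Proof of Theorem \ref{thm:real}]
First let $f$ be twice the rank function of a matroid of rank at least two.
We build a model of height $\rho=f(M)\ge4$. All depths are even. At depth $0$
we create nothing, at each flat of depth $2$ we create a line of two new
points, and at each deeper flat $F$ we complete $Y_F$ by Lemma
\ref{lemma:easy}. Condition (i) holds by construction, and (iii) is vacuous.
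For (iv) take any cover of $F$ and the line disjoint from $Y_F$.

To check (ii), observe that a line created at a flat contains a point labeled
by that flat. Let $U$ be a proper non-trivial subspace of $S_F$, so that
$U\subseteq Y_F$. Choose $x\in U$ whose label $G\supsetneq F$ is minimal
among the labels in $U$. The line from $x$ to another point $y\in U$ was
created at a flat $H$ contained in the labels of both $x$ and $y$. As $H$
occurs as a label in $U$, we have $H=G$. Thus $U\subseteq S_G$, and Claim
\ref{claim:build} gives (ii).

Now write an arbitrary polymatroid of positive rank as
$f=\sum_j\lambda_jf_j$, where $\lambda_j>0$, and each $f_j$ is integer of
rank at least two. By Helgason's theorem, the case above and Claim
\ref{claim:model}, $2f_j$ embeds in a principal polymatroid $g_j$ of the same
rank which has a non-modular pair of flats. Let the sets $E_{ij}$, $i\in M$,
give this embedding. Then the sets $\bigcup_jE_{ij}$ embed $f$ in the direct
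sum of the polymatroids $(\lambda_j/2)g_j$. This sum has rank $f(M)$, has a
non-modular pair of flats, and is principal by Proposition \ref{prop:sum}.
\end{proof}

\subsection{Integer polymatroids}

\begin{proof}[Proof of Theorem \ref{thm:integer}]
By Helgason's theorem we may assume that $(f,M)$ is a graded polymatroid
provided by Lemma \ref{lemma:regular}. Let $t$ be the number of its flats. By
Claim \ref{claim:model} it is enough to build a model of height $\rho$ in
which all lines have at least three points.

For a flat $F$ of depth $3$ let $C_F$ be the following incidence structure.
Its points and lines are the flats above $F$ of depth $1$ and $2$,
respectively, and incidence is inclusion. We need a single projective plane
$\Pi$ which contains a copy of each $C_F$, with incidence and non-incidence
preserved. Its order $n$ should be at least $t$, and at least $1/\eps(k_c)$
for all $c$.

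If $\rho=r+1$, then $M$ is the only flat of depth $1$. Each $C_F$ consists of
at most $t$ lines through one point, and the plane over any large prime field
will do. If $\rho=r$, take the disjoint union of the structures $C_F$. Two of
its points are on at most one line, as two hyperplanes contain at most one
common flat of rank $r-2$. Put two extra points on each line, add one very
long line of extra points, and turn all unjoined pairs into lines. Theorem
\ref{thm:planes}, applied to this linear space, gives $\Pi$. This is the only
use of Theorem \ref{thm:planes}.

\smallskip
\emph{Depth at most three.} At depth $0$ we create nothing, and at each flat
of depth $1$ we create one point. If $d(F)=2$, then $Y_F$ has at most $t$
points, and we add new points to form a single line of size $n+1$.

Let $d(F)=3$. Then $Y_F$ is the union of the lines $S_G$, where $G$ covers
$F$. Any two lines $G$, $G'$ of $C_F$ meet in the point $G\vee G'$ of $C_F$.
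So the corresponding lines of $\Pi$ meet only in points of the copy of $C_F$.
They have $n+1$ points each, hence their union can be identified with $Y_F$.
Complete $Y_F$ to a copy of $\Pi$. There are new points, since
$t(n+1)<n^2+n+1$.

\smallskip
\emph{Depth at least four.} Put $s_2=n+1$, $s_3=n^2+n+1$, and
$s_c=k_c(s_{c-1}+1)$ for $c\ge4$. We maintain three properties for each flat
$F$ of depth $c\ge3$:
\ITEM{--} $S_F$ has $s_c$ points;
\ITEM{--} every line of $S_F$ meets $S_G$ for each cover $G$ of $F$;
\ITEM{--} every proper non-trivial subspace of $S_F$ lies in $S_G$ for some
cover $G$ of $F$.

\smallskip\noindent
They hold for $c=3$. In addition, lines created at depth $c\ge4$ will have at
least $k_c/2$ points.

Let $F$ have depth $c\ge4$ and covers $G_1,\dots,G_k$, where $k=k_c$. We
check the conditions of Lemma \ref{lemma:hard} for $Y=Y_F$, $S_i=S_{G_i}$,
$s=s_{c-1}$ and $\eps=\eps(k_c)$. We have $s\ge n\ge1/\eps$, and (a) holds by
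construction.

For $i\ne j$ the flat $G_i\vee G_j$ covers $G_j$, so every line of $S_j$
meets $S_i\cap S_j$. Each old line has either $n+1$ points, or at least
$k_{c'}/2$ points for some $c'<c$. Both numbers are at least $1/\eps$, which
gives (b).

Next, $|S_i\cap S_j|=s_{c-2}$. The ratio $s_{c-1}/s_{c-2}$ is at least $n$
when $c=4$, and at least $k_{c-1}$ otherwise. By induction the non-trivial
subspaces of $S_i$ are among the sets $S_G$, so $S_i$ has at most
$1+s+\binom s2+t\le s^3$ subspaces. This gives (c).

A point labeled $H$ lies in $S_i$ exactly when $G_i\subseteq H$, and at most
one point is labeled $M$. Thus (d) follows from Lemma
\ref{lemma:regular}(a).

Let $S_F$ be the completion given by Lemma \ref{lemma:hard}. It has all the
required properties. When every flat has been visited, conditions (i) and
(iii) hold by construction, (ii) holds by Claim \ref{claim:build}, and (iv)
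holds since $f$ is graded. Every line has at least three points, and the
proof is complete.
\end{proof}

\subsection{Ranks three and four}

It remains to justify what was said about sharpness in the Introduction.

\begin{claim}\label{claim:top}
In a principal integer polymatroid $(g,N)$ of rank $\rho$, any two flats with
$g(F\cap G)\ge\rho-3$ form a modular pair.
\end{claim}
\begin{proof}
Suppose the pair is not modular. Then $F$ and $G$ are incomparable, and
$$
   g(F)-g(F\cap G)>g(FG)-g(G)\ge1.
$$
Hence $g(F)=\rho-1$, and likewise $g(G)=\rho-1$. So $\{F,G,N\}$ is a modular
cut with no smallest member.
\end{proof}

In particular $(*)$ holds for integer polymatroids of rank at most three.

Theorem \ref{thm:planes} follows in turn from the case $\rho=r=3$ of Theorem
\ref{thm:integer}. Given a linear space, add four points which lie only on
two-point lines, and view the result as a simple matroid of rank three. Take
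a principal integer extension of rank three. Any two of its flats of rank one
span a flat of rank two. By Claim \ref{claim:top}, any two flats of rank two
meet in a flat of rank one. These flats form a finite projective plane which
contains the given space.

Finally we return to the method of \cite{five}. It discards each extremal
polymatroid which has a non-principal modular cut, or has two intersecting
flats that form a non-modular pair. On five elements all survivors are
linearly representable. If we start from a loopless polymatroid, our
extensions are loopless, and by Claim \ref{claim:top} those of rank four in
Theorem \ref{thm:integer} pass both tests. Thus every loopless integer
polymatroid of rank four is a restriction of a survivor. This includes the
V\'amos matroid, and the non-representable extremal polymatroid on four
elements which is discarded in \cite{five}.

\end{document}
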